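# Sharp Integrability Thresholds for the Generalized Stokes Equations with Anisotropic Permeability

Claude

*Autonomous unpublished manuscript*

**Key words.** Topology optimization, Stokes–Brinkman flow, anisotropic permeability, Lavrentiev gap

**AMS subject classifications.** 35Q35, 46E35, 49J45, 49Q10, 76D07

**Abstract.** Topology optimization without box constraints leads to Stokes equations with an unbounded friction coefficient. Haubner, Neumann and Ulbrich proved continuous dependence on a scalar coefficient in $L^s$ for $s>1$ in two dimensions and $s\ge 3/2$ in three. Their proof also covers positive semidefinite matrix coefficients. For this class, with bounded boundary flows, we show that the first condition can be relaxed to $s=1$ and that the second cannot be relaxed. For three-dimensional coefficients bounded by $C|x|^{-2}\log^\beta(e+1/|x|)$, the critical exponent is $\beta=4$. If $\beta\le4$, finite energy solutions are unique and stable. For every $\beta>4$, we construct a coefficient with logarithmically growing anisotropy for which uniqueness fails and the total potential power has a Lavrentiev gap.

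## 1. Introduction

In density based topology optimization of fluids [4], the solid is replaced by a porous material that exerts friction on the flow. On a bounded Lipschitz domain $D\subset\mathbb R^d$, $d\in\{2,3\}$, with viscosity $\mu>0$, the state equation reads

$$Au-\mu\Delta u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }D,\qquad u=u_D\ \text{ on }\partial D. \tag{1.1}$$

The usual objective is the total potential power

$$J(A,u):=\frac12\int_D\big(Au\cdot u+\mu|\nabla u|^2\big)\,dx-\langle f,u\rangle .$$

Typically $A=\alpha(\rho)I$, where $\rho$ is the design variable. If the bounds on $\rho$ are only penalized, as in [11, 12], then $A$ may be unbounded. Haubner, Neumann and Ulbrich [12, Lemmas 2.1–2.3] prove well-definedness, continuity and differentiability of the solution operator for coefficients in $L^s(D)$ with

$$s>1\quad(d=2),\qquad s\ge\tfrac32\quad(d=3). \tag{1.2}$$

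Their proofs use the coefficient only through its sign and Hölder's inequality. They therefore apply unchanged to positive semidefinite matrices, for instance to $A=\alpha(\rho)A_0$, where a fixed bounded field $A_0$ describes a material with preferred directions. Matrix coefficients also arise from homogenization [1].

One might expect (1.2) to be an artifact of the proof, since the friction term has a good sign. For Schrödinger operators, a nonnegative potential in $L^1$ causes neither nonuniqueness nor a gap between the minimal and maximal forms [6, 15]. The reason is that functions can be truncated, and radial truncation works equally well for systems with a matrix potential. Truncation does not preserve incompressibility, however. We show that this is a real obstruction and determine where it begins.

Put $L(x):=\log(e+1/|x|)$. Assuming that $u_D$ has a bounded solenoidal $H^1$-extension, we obtain the following results.

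- For $d=2$, continuity holds for matrix coefficients at the endpoint $s=1$ (Theorem 2.2).
- For $d=3$, continuity fails for every $s\in[1,\frac32)$. This happens with $f=0$, smooth boundary data and $A=\alpha A_0$, where only the scalar $\alpha$ varies (Theorem 5.3).
- For $d=3$ and $0\le A\le C|x|^{-2}L^\beta I$, uniqueness and continuity at $A$ hold if $\beta\le4$ (Theorem 3.1). For every $\beta>4$, both fail for some such $A$ (Theorems 5.1 and 5.3).
- For differentiability with general forces $f$, condition (1.2) is necessary already for scalar coefficients (Proposition 2.3). This observation is elementary.

The ratio of the eigenvalues in our counterexample is unbounded, although it is at most $1+L^\beta$. Continuity for general scalar coefficients below $L^{3/2}$ in three dimensions is not addressed here.

We detect the gap by a continuous functional that vanishes on regular fields but not on one singular field. This strategy is due to Zhikov [17]; see also his nonuniqueness example for solenoidal drifts [18] and the fractal examples of Balci, Diening and Surnachev [3]. Those works concern scalar equations with nonstandard growth or a singular drift. Here the principal part is the Laplacian, and the singular term is nonnegative and of order zero. Our field carries a horseshoe map [16] from each scale to the next.

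The positive results use truncation of the velocity, as in [9], a renormalization of the pressure in the spirit of [7], and, for $d=2$, a theorem of Bourgain and Brezis [5]. Results on solenoidal truncation [14] and on solenoidal approximation in unweighted Lebesgue and Sobolev norms [8, 13] do not control a directional weight. We are not aware of an earlier Lavrentiev gap for (1.1).

Section 2 sets up the solution operator. Section 3 treats $\beta\le4$. Section 4 constructs a model flow, from which Section 5 derives the counterexample and its consequences.

## 2. On the solution operator for integrable coefficients

Throughout, $f\in(H^1(D)^d)^*$ and $u_D=g|_{\partial D}$ for a solenoidal field $g\in H^1(D)^d\cap L^\infty(D)^d$. We assume $0\in D$. For $s\ge1$, let $\mathcal A^s$ be the cone of symmetric positive semidefinite matrix fields in $L^s(D)$. For $A\in\mathcal A^1$ define

$$a_A(u,v):=\int_D(\mu\nabla u:\nabla v+Au\cdot v)\,dx,\qquad V:=\{v\in H_0^1(D)^d:\operatorname{div}v=0\},$$

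$$W_A:=\{v\in V: a_A(v,v)<\infty\},\qquad H_A:=\text{the closure of }V\cap L^\infty(D)^d\text{ in }W_A .$$

By Fatou's lemma, $W_A$ is a Hilbert space with inner product $a_A$. We write $\|\cdot\|_A$ for its norm.

The functional $J(A,\cdot)$ has a unique minimizer $S(A)$ on $g+W_A$ and a unique minimizer $S_0(A)$ on $g+H_A$. Denote the minimal values by $j(A)\le j_0(A)$. Both minimizers solve (1.1) in the sense of distributions. Under (1.2), $S$ is the solution operator of [12].

We use the following facts on a bounded Lipschitz domain $\Omega$ [10, Sections III.3–III.5]:

- Solenoidal test fields are dense among the solenoidal fields in $H_0^1(\Omega)^d$.
- A functional in $H^{-1}(\Omega)^d$ that annihilates them is the gradient of an $L^2$-function.
- The divergence has a bounded right inverse from mean-free $L^2$-functions to $H_0^1(\Omega)^d$. With the norm $\|\nabla\cdot\|_{L^2}$, its bound is invariant under dilations.

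**Lemma 2.1** (Stability). *Let $A_n\to A$ in $\mathcal A^1$. Assume that $H_A=W_A$, or that $A_n\le A$ for all $n$. Then $S(A_n)\to S(A)$ in $H^1(D)^d$ and $j(A_n)\to j(A)$.*

*Proof.* In both cases $\limsup j(A_n)\le j(A)$. In the first case this follows from $J(A_n,g+v)\to J(A,g+v)$ for bounded $v\in V$, and in the second from monotonicity. Hence $u_n:=S(A_n)$ is bounded in $H^1$.

Along a subsequence, $u_n\rightharpoonup u$, and both $u_n$ and $A_n$ converge almost everywhere. Fatou's lemma and weak lower semicontinuity give $u\in g+W_A$ and

$$J(A,u)\le\liminf j(A_n)\le j(A).$$

Thus $u=S(A)$, and each of the two quadratic terms of $J$ converges. In particular $\|\nabla u_n\|_{L^2}\to\|\nabla u\|_{L^2}$, so the convergence is strong. The limit does not depend on the subsequence. ∎

**Theorem 2.2.** *If $A\in\mathcal A^{d/2}$, then $H_A=W_A$. Consequently, $S$ and $j$ are continuous on $\mathcal A^s$ for all $s\ge d/2$.*

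*Proof.* For $d=3$, Hölder's and Sobolev's inequalities show that $W_A=V$ with equivalent norms, as in [12].

Let $d=2$ and $v\in W_A$, and put $v_k:=\min(1,k/|v|)\,v$. Then $v_k\to v$ in $H_0^1$. Moreover,

$$\int_DA(v-v_k)\cdot(v-v_k)\,dx\le\int_{\{|v|>k\}}Av\cdot v\,dx\to0 .$$

By [5, Theorem 3′], every mean-free $h\in L^2(D)$ on a planar bounded Lipschitz domain is the divergence of some $b\in H_0^1(D)^2$ with $\|b\|_{H^1}+\|b\|_{L^\infty}\le C\|h\|_{L^2}$. Apply this to $h=\operatorname{div}v_k$, which tends to zero in $L^2$. Since $A\in L^1$, the resulting fields satisfy $\|b_k\|_A\to0$. Hence the bounded solenoidal fields $v_k-b_k$ converge to $v$ in $W_A$. Continuity follows from Lemma 2.1. ∎

**Proposition 2.3** (Failure of differentiability). *Let $d=3$ and $1\le s<\frac32$, or let $d=2$ and $s=1$. Let $g=0$ and let $\alpha_0>0$ be a constant. There is a force $f$ for which neither $\alpha\mapsto j(\alpha I)$ nor $\alpha\mapsto S(\alpha I)\in H^1(D)^d$ is Lipschitz at $\alpha_0$ with respect to the $L^s$-norm.*

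*Proof.* Let $s'$ be the conjugate exponent, and choose $u_0\in V\setminus L^{2s'}(D)^d$. With a cutoff $\chi$ around the origin, one can take $\operatorname{curl}(\chi|x|^{1/2+\varepsilon}e_3)$ for small $\varepsilon>0$ if $d=3$, and $\nabla^\perp(\chi x_1\log\log(1/|x|))$ if $d=2$. Set $f:=a_{\alpha_0I}(u_0,\cdot)$, so that $S(\alpha_0I)=u_0$.

For bounded $h\ge0$ and $t>0$, let $u_t:=S((\alpha_0+th)I)$. Minimality gives

$$\frac12\int_Dh|u_t|^2dx\le\frac{j((\alpha_0+th)I)-j(\alpha_0I)}t\le\frac12\int_Dh|u_0|^2dx .$$

Since $u_t\to u_0$ as $t\to0$, a Lipschitz bound for $j$ would give $\int_Dh|u_0|^2\le C\|h\|_{L^s}$ for all such $h$. This contradicts the choice of $u_0$. The claim for $S$ follows from $j=-\frac12\langle f,S\rangle$. ∎

## 3. Uniqueness up to the exponent four

From now on $d=3$. We use the annuli

$$R_n:=\{2^{-n}<|x|<2^{1-n}\},\qquad R_n^*:=\{2^{-n-1}<|x|<2^{2-n}\}.$$

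We also fix smooth cutoffs $0\le\zeta_m\le1$ with $\zeta_m=0$ for $|x|\le2^{-m}$, $\zeta_m=1$ for $|x|\ge2^{1-m}$, and $|\nabla\zeta_m|\le C2^m$.

**Theorem 3.1.** *Let $A\in\mathcal A^1$ satisfy $A\le C|x|^{-2}L^4I$. If $v\in W_A$ and $a_A(v,\varphi)=0$ for all solenoidal $\varphi\in C_c^\infty(D)^3$, then $v=0$. In particular, $H_A=W_A$, and $S$ and $j$ are continuous at $A$ in $\mathcal A^1$.*

*Proof.* We test the equation with a multiple of $v$ that is cut off where the pressure is large.

*Step 1: The pressure.* The coefficient is bounded away from the origin. Hence there is a function $p$, square integrable outside every neighborhood of the origin, such that

$$a_A(v,\varphi)=\int_Dp\operatorname{div}\varphi\,dx \tag{3.1}$$

for all $\varphi\in H_0^1(D)^3$ that vanish near the origin.

Fix $n_0\ge1$ such that the closed ball of radius $2^{2-n_0}$ lies in $D$. For $n\ge n_0$ put

$$G:=|\nabla v|+\frac{|v|}{|x|},\qquad\varepsilon_n^2:=\int_{R_n^*}(G^2+Av\cdot v)\,dx .$$

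By Hardy's inequality, $G\in L^2(D)$, and so $\sum\varepsilon_n^2<\infty$. The interior $H^2$-estimate for the Stokes system [10, Section IV.4], after rescaling, reads

$$\|\nabla p\|_{L^2(R_n)}\le C\big(2^n\|G\|_{L^2(R_n^*)}+\|Av\|_{L^2(R_n^*)}\big).$$

We have $|Av|^2\le C4^nn^4\,Av\cdot v$ on $R_n^*$. Together with Sobolev's inequality, this gives

$$\|\nabla p\|_{L^2(R_n)}\le C2^nn^2\varepsilon_n,\qquad\|v\|_{L^6(R_n)}\le C\varepsilon_n . \tag{3.2}$$

*Step 2: The test function.* For $m>n_0$ define

$$\delta_m:=2^{-m/4}+\sum_{n=n_0}^m2^{-(m-n)/4}\varepsilon_n,\qquad K(x):=2^m\delta_m|x|^{1/2},\qquad\Lambda:=m\,2^{3m/2}\delta_m .$$

Young's convolution inequality gives $\sum\delta_m^2<\infty$, and therefore

$$\liminf_{m\to\infty}m\delta_m^2=0 . \tag{3.3}$$

Moreover, $\Lambda\to\infty$ and $K(x)\to\infty$ for every $x\ne0$.

Let $v_K:=\min(1,K/|v|)\,v$. Since $|\nabla K|=K/(2|x|)$, we have

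$$|\nabla v_K|\le CG,\qquad|\operatorname{div}v_K|\le CG\,\mathbf 1_{\{|v|>K\}} .$$

Choose a smooth cutoff $0\le\chi\le1$ that is supported in $\{|x|<2^{1-n_0}\}$ and equals one for $|x|\le2^{-n_0}$. Put $z:=\chi\zeta_mv_K$. Choose $\eta\in C_c^\infty(-2,2)$ with $0\le\eta\le1$ and $\eta=1$ on $[-1,1]$, and let

$$\Theta(t):=\int_0^t\eta(\tau/\Lambda)\,d\tau,\qquad\text{so that}\quad|\Theta(t)|\le\min(|t|,2\Lambda).$$

The field $z$ is bounded, and $p\in H^1_{\rm loc}(D\setminus\{0\})$. Hence $\eta(p/\Lambda)z$ is admissible in (3.1). Integrating by parts twice gives

$$a_A\big(v,\eta(p/\Lambda)z\big)=-\int_D\eta(p/\Lambda)\nabla p\cdot z\,dx=\int_D\Theta(p)\operatorname{div}z\,dx .$$

After expanding both sides, we obtain

$$\int_D\eta(p/\Lambda)(\mu\nabla v:\nabla z+Av\cdot z)\,dx-\int_D\Theta(p)\,v_K\cdot\nabla\chi\,dx=E_1+E_2, \tag{3.4}$$

where

$$|E_1|\le2\Lambda\int_D\chi\,|\operatorname{div}(\zeta_mv_K)|\,dx,\qquad|E_2|\le\frac C\Lambda\int_D|\nabla v||\nabla p||z|\,dx .$$

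*Step 3: The error terms.* On $R_n$, the function $K$ is comparable to $2^{m-n/2}\delta_m$. For $n_0\le n\le m$, we use Chebyshev's inequality, (3.2) and $\varepsilon_n\le2^{(m-n)/4}\delta_m$ to get

$$\int_{R_n}|\operatorname{div}v_K|\,dx\le C\varepsilon_n\,|R_n\cap\{|v|>K\}|^{1/2}\le C\varepsilon_n^4\delta_m^{-3}2^{-3m+3n/2}\le C\delta_m2^{-2m+n/2}.$$

Also $\int_D|v||\nabla\zeta_m|\,dx\le C\varepsilon_m2^{-3m/2}$. Summing over $n$ yields

$$|E_1|\le C\Lambda2^{-3m/2}\delta_m=Cm\delta_m^2 .$$

For the second term, $|z|\le K$ and (3.2) give

$$|E_2|\le\frac C\Lambda\sum_{n=n_0}^m2^nn^2\varepsilon_n^2\,2^{m-n/2}\delta_m\le\frac C\Lambda\,m^22^{3m/2}\delta_m^3=Cm\delta_m^2 .$$

*Step 4: Passage to the limit.* We have $|\nabla z|\le CG$. Since $z$ is a pointwise multiple of $v$ with a factor in $[0,1]$, we also have $0\le Av\cdot z\le Av\cdot v$. Dominated convergence thus applies to the left-hand side of (3.4). Along a subsequence realizing (3.3), we obtain

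$$a_A(v,\chi v)=\int_Dp\,v\cdot\nabla\chi\,dx .$$

Testing (3.1) with $(1-\chi)v$ gives the same integral with the opposite sign. Hence $a_A(v,v)=0$ and $v=0$.

In particular, the orthogonal complement of $H_A$ in $W_A$ is trivial, and Lemma 2.1 gives continuity. ∎

## 4. A model flow

We construct a flow in a cylinder with coordinates $(y,t)\in\mathbb R^2\times\mathbb R$. Its strength halves from one unit cell to the next. We then show that a solenoidal field that is nearly parallel to it must have nearly the same relative strength in consecutive cells. In this section, constants may depend on an integer $N\ge2$, but not on $n$, $k$ or $l$.

### 4.1. The tubes

Let $Q:=[0,1]^2$. For $i=0,\dots,N-1$ put

$$\phi_i(\tau):=\frac iN+\frac\tau{4N},\qquad\psi_i(\tau):=\frac iN+\frac\tau{2N}.$$

The flow will carry the vertical strip $\Sigma_i:=\phi_i([0,1])\times[0,1]$ to the horizontal strip $[0,1]\times\psi_i([0,1])$.

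Let $\tau_1,\tau_2,\tau_3:\mathbb R\to[0,1]$ be smooth nondecreasing functions that pass from $0$ to $1$ within $[\frac15,\frac25]$, $[\frac25,\frac35]$ and $[\frac35,\frac45]$, respectively. Define the affine maps

$$F_i^t(y):=\Big((4N)^{\tau_1(t)}y_1-4i\,\tau_3(t),\ \ (2N)^{-\tau_1(t)}y_2+\frac iN\tau_2(t)\Big).$$

The associated Lagrangian coordinates and tubes are

$$\xi^i(y,t):=(F_i^t)^{-1}(y),\qquad T_i:=\{(y,t):\ \xi^i(y,t)\in\Sigma_i,\ -\tfrac15\le t\le\tfrac65\}.$$

The compact sets $T_i$ are disjoint. Indeed, for $t\le\frac35$ their sections have disjoint projections on the first axis, and for $t\ge\frac35$ on the second. Furthermore,

$$\xi^i(y,t)=y\quad(t\le\tfrac15),\qquad\xi^i(y,t)=\big(\phi_i(y_1),\psi_i^{-1}(y_2)\big)\quad(t\ge\tfrac45). \tag{4.1}$$

**Lemma 4.1** (The flow). *There are $R>0$ and a smooth field $\Psi$ on $\mathbb R^3$, supported in $\{|y|\le R-1\}$, with $\Psi(y,t+1)=\frac12\Psi(y,t)$, such that $\hat w:=\operatorname{curl}\Psi$ satisfies*

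$$\hat w=e_3\ \text{ on }Q\times[-\tfrac15,\tfrac15],\qquad\hat w=\nabla\xi_1^i\times\nabla\xi_2^i\ \text{ on }T_i .$$

*In particular, on $T_i$ we have $\hat w_3\ge\frac12$, and $\hat w$ is orthogonal to $\nabla\xi_1^i$ and $\nabla\xi^i_2$.*

*Proof.* Set

$$\Psi_i:=\xi_1^i\nabla\xi_2^i-\nabla\big(2i\,\tau_3(t)y_2\big),\qquad\Psi_*:=2^{-\tau_1(t)}y_1e_2 .$$

Then $\operatorname{curl}\Psi_i=\nabla\xi_1^i\times\nabla\xi_2^i$, and the third component of this field is $2^{-\tau_1(t)}$. By (4.1), $\Psi_i=\Psi_*$ for $t\le\frac15$ and for $t\ge\frac45$.

Choose $\chi_i\in C_c^\infty(\mathbb R^3)$ with disjoint supports and $\chi_i=1$ near $T_i$. Choose $\chi_*\in C_c^\infty(\mathbb R^2)$ equal to one near $Q$ and near the projections of all $T_i$. For $-\frac15\le t\le\frac65$ define

$$\Psi:=\chi_*(y)\Psi_*+\sum_i\chi_i\,(\Psi_i-\Psi_*).$$

Then $\Psi=\Psi_i$ near $T_i$. For $|t|\le\frac15$ we have $\Psi(y,t)=\chi_*(y)y_1e_2=2\Psi(y,t+1)$. The halving rule therefore extends $\Psi$ smoothly to all $t$. ∎

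We denote the $n$-th cell and its tubes by

$$Z_n:=\{|y|<R\}\times(n-\tfrac15,n+\tfrac65),\qquad\mathcal T_n:=\bigcup_iT_i+ne_3 .$$

### 4.2. Weighted fluxes

Fix a probability density $\pi_0=\tilde\pi_0\in C_c^\infty(0,1)$, extended by zero. Define further probability densities by

$$\pi_{k+1}:=4\sum_i\pi_k\circ\phi_i^{-1},\qquad\tilde\pi_{l+1}:=2\sum_i\tilde\pi_l\circ\psi_i^{-1},\qquad P_{k,l}(y):=\pi_k(y_1)\tilde\pi_l(y_2).$$

The summands have disjoint supports. Hence

$$\|P_{k,l}\|_{L^\infty}\le C4^k2^l,\qquad\|\nabla P_{k,k}\|_{L^\infty}\le C(32N)^k . \tag{4.2}$$

With a probability density $\omega\in C_c^\infty(-\frac15,\frac15)$, define

$$I_n(P,\hat v):=2^n\int\omega(t-n)\,P(y)\,\hat v_3(y,t)\,dy\,dt .$$

Lemma 4.1 and the normalization of the densities give

$$I_n(P_{k,l},\hat w)=1,\qquad|I_n(P_{k,l},\hat v)|\le2^n\|\hat v\|_{L^\infty(Z_n)} . \tag{4.3}$$

**Lemma 4.2** (Transmission of the flux). *Let $\hat v\in H^1(Z_n)^3$ be solenoidal, $k\ge1$ and $k'\in\{k,k+1\}$. Then*

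$$|I_{n+1}(P_{k',k'},\hat v)-I_n(P_{k,k},\hat v)|\le C2^n\Big[\Big(\frac4N\Big)^k\|\nabla\hat v\|_{L^2(Z_n)}+(32N)^k\,\|\operatorname{dist}(\hat v,\mathbb R\hat w)\|_{L^2(\mathcal T_n)}\Big].$$

*Proof.* By translation we may assume $n=0$.

*Step 1: Transport along the tubes.* For $-\frac15\le t\le\frac65$, let $\Pi:=P_{k,k}\circ\xi^i$ on $T_i$ and $\Pi:=0$ elsewhere. This function is smooth, because $P_{k,k}$ is supported in the interiors of the strips $\Sigma_i$. By Lemma 4.1, $\hat w\cdot\nabla\Pi=0$.

By (4.1) and the recursions for the densities,

$$\Pi=P_{k,k}\quad(t\le\tfrac15),\qquad\Pi=2P_{k-1,k+1}\quad(t\ge\tfrac45).$$

Let $h(t):=\int_{-\infty}^t(\omega(\tau)-\omega(\tau-1))\,d\tau$. Then $h\Pi\in C_c^\infty(Z_0)$, so $\int\hat v\cdot\nabla(h\Pi)=0$. This identity reads

$$I_1(P_{k-1,k+1},\hat v)-I_0(P_{k,k},\hat v)=\int h\,\hat v\cdot\nabla\Pi\,dy\,dt .$$

Since $\nabla\Pi$ is orthogonal to $\hat w$, estimate (4.2) bounds the right-hand side by $C(32N)^k\|\operatorname{dist}(\hat v,\mathbb R\hat w)\|_{L^2(\mathcal T_0)}$.

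*Step 2: Change of the density.* Consider the $N^{2(k-1)}$ disjoint rectangles

$$\phi_{i_1}\circ\dots\circ\phi_{i_{k-1}}([0,1])\times\psi_{j_1}\circ\dots\circ\psi_{j_{k-1}}([0,1]).$$

Their sides have length at most $(2N)^{1-k}$. Both $P_{k-1,k+1}$ and $P_{k',k'}$ are supported in their union and give each rectangle the mass $N^{-2(k-1)}$. The difference of the two densities thus has mean zero on each rectangle, and it is bounded by $C8^k$.

For almost every $t$, Poincaré's inequality on each rectangle gives

$$\Big|\int_Q(P_{k',k'}-P_{k-1,k+1})\,\hat v_3\,dy\Big|\le C8^k(2N)^{-k}\|\nabla_y\hat v_3(\cdot,t)\|_{L^2(Q)} .$$

Integrate against $2\omega(t-1)$ and combine the result with Step 1. ∎

For large $N$, the two factors in Lemma 4.2 are close to $N^{-k}$ and $N^k$. Balancing them produces the exponent four in the next section.

## 5. A Lavrentiev gap beyond the exponent four

**Theorem 5.1.** *Let $\beta>4$. There is a symmetric matrix field $A$, smooth on $\mathbb R^3\setminus\{0\}$, with*

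$$|x|^{-2}I\le A(x)\le|x|^{-2}\big(1+L(x)^\beta\big)I,$$

*such that $H_A\ne W_A$. In particular, this coefficient belongs to $\mathcal A^s$ for every $s\in[1,\frac32)$.*

*Proof.* Choose $N>32$ so large that

$$\kappa:=\frac\beta8\Big(1-\frac{\log32}{\log N}\Big)>\frac12 .$$

Put $k_n:=\big\lceil\frac{\beta\log n}{4\log N}\big\rceil$. For large $n$ we have $k_n\ge1$, $k_{n+1}\in\{k_n,k_n+1\}$, and

$$(4/N)^{k_n}\le Cn^{-2\kappa},\qquad(32N)^{k_n}\le Cn^{\beta/2-2\kappa} . \tag{5.1}$$

Below, $\simeq$ denotes two-sided bounds with constants independent of $n$.

*Step 1: From the cylinder to a cone.* Let

$$r(t):=(2^{-t}t^\kappa)^{2/3},\qquad\Phi(y,t):=r(t)\,(y_1,y_2,1),\qquad r_n:=r(n).$$

For large $n_0$, $\Phi$ maps $\{|y|<R,\ t>n_0-3\}$ diffeomorphically onto a small truncated cone in $D$ with vertex $0$. The maps $r_n^{-1}\Phi(\cdot+ne_3)$ converge in $C^\infty(\overline{Z_0})$ to the diffeomorphism $2^{-2t/3}(y_1,y_2,1)$. On $\Phi(Z_n)$ we have $|x|\simeq r_n$ and $L\simeq n$.

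We relate fields $v$ on the cone to fields $\hat v$ on the cylinder by the Piola transformation

$$v\circ\Phi=\frac{D\Phi\,\hat v}{\det D\Phi}.$$

It preserves solenoidality and parallelism. On $Z_n$ it satisfies $|v\circ\Phi|\simeq r_n^{-2}|\hat v|$. Since $r_n^{-3}=4^nn^{-2\kappa}$, we also have

$$\int_{\Phi(Z_n)}\Big(|\nabla v|^2+\frac{|v|^2}{|x|^2}\Big)dx\simeq4^nn^{-2\kappa}\|\hat v\|_{H^1(Z_n)}^2 . \tag{5.2}$$

*Step 2: The singular field.* Let $\vartheta(t)$ be smooth, zero for $t\le n_0-2$ and one for $t\ge n_0-1$. Let $w$ be the Piola transform of $\operatorname{curl}(\vartheta\Psi)$, extended by zero. It is smooth and solenoidal away from the origin, and it has compact support in $D$.

Since $\|\hat w\|_{H^1(Z_n)}\simeq2^{-n}$, the left-hand side of (5.2) for $w$ is comparable to $n^{-2\kappa}$. This is summable. Cutting off near the origin shows that $w\in H_0^1(D)^3$, and hence $w\in V$. On the tubes $\Phi(\mathcal T_n)$ with $n\ge n_0$, Lemma 4.1 gives

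$$|w|^2\simeq r_n^{-4}4^{-n}\simeq|x|^{-1}L^{-2\kappa}.$$

*Step 3: The coefficient.* Define

$$M:=\frac{|w|^2I-w\otimes w}{|w|^2+|x|^{-1}L^{-2\kappa}},\qquad A:=|x|^{-2}(I+L^\beta M).$$

Then $0\le M\le I$, so $A$ has the stated bounds and regularity. Since $Mw=0$, Hardy's inequality gives $w\in W_A$.

For $v\in W_A$ and $n\ge n_0$ put

$$e_n(v)^2:=\int_{\Phi(Z_n)}(|\nabla v|^2+Av\cdot v)\,dx .$$

The cells have bounded overlap, so $\sum_ne_n(v)^2\le C\|v\|_A^2$. By Step 2, $Mv\cdot v\ge c\operatorname{dist}(v,\mathbb Rw)^2$ on $\Phi(\mathcal T_n)$. Together with Step 1, this yields

$$2^n\|\hat v\|_{H^1(Z_n)}\le Cn^\kappa e_n(v),\qquad2^n\|\operatorname{dist}(\hat v,\mathbb R\hat w)\|_{L^2(\mathcal T_n)}\le Cn^{\kappa-\beta/2}e_n(v). \tag{5.3}$$

*Step 4: The separating functional.* Let $\ell_n(v):=I_n(P_{k_n,k_n},\hat v)$. Each $\ell_n$ is a bounded linear functional on $W_A$. Lemma 4.2, (5.1) and (5.3) give

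$$|\ell_{n+1}(v)-\ell_n(v)|\le Cn^{-\kappa}e_n(v).$$

As $\kappa>\frac12$, the Cauchy–Schwarz inequality shows that $\ell:=\lim_n\ell_n$ exists and is bounded on $W_A$.

By (4.3), $\ell(w)=1$. If $v$ is bounded, then (4.3) also gives

$$|\ell_n(v)|\le C2^nr_n^2\|v\|_{L^\infty}=C2^{-n/3}n^{4\kappa/3}\|v\|_{L^\infty}\to0 .$$

Thus $\ell$ vanishes on $H_A$, and $w\notin H_A$. ∎

For the rest of this section, fix this coefficient and write it as

$$A=\alpha A_0,\qquad\alpha:=2|x|^{-2}L^\beta,\qquad0<A_0\le I .$$

The next lemma shows that the isotropic coefficient $\alpha I$ does not admit the singular field $w$.

**Lemma 5.2.** *If $v\in V$ and $\int_D\alpha|v|^2dx<\infty$, then $v\in H_A$.*

*Proof.* For large $m$, the function $v\cdot\nabla\zeta_m$ has mean zero on $R_m$. Choose $b_m\in H_0^1(R_m)^3$ with $\operatorname{div}b_m=v\cdot\nabla\zeta_m$ and

$$\|\nabla b_m\|_{L^2}+2^m\|b_m\|_{L^2}\le C2^m\|v\|_{L^2(R_m)} .$$

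On $R_m$, the weight $\alpha$ is comparable to the constant $4^mm^\beta$. Hence $\zeta_mv-b_m\to v$ in $H^1$ and in $L^2(\alpha\,dx)$, and therefore in $W_A$.

These fields are solenoidal and vanish near the origin. Since $A$ is bounded away from the origin, each of them is a limit in $W_A$ of solenoidal test fields. ∎

**Theorem 5.3.** *For the coefficient $A=\alpha A_0$ of Theorem 5.1, the following hold.*

1. *Equation (1.1) with $f=0$ and $u_D=0$ has a nonzero distributional solution $u^*\in W_A$.*
2. *There is a solenoidal $g\in C_c^\infty(\mathbb R^3)^3$ such that, for $f=0$ and $u_D=g|_{\partial D}$, we have $S(A)\ne S_0(A)$ and $j(A)<j_0(A)$.*
3. *For these data, there are two sequences of bounded nonnegative functions $\alpha_n$ and $\alpha_n'$, both converging to $\alpha$ in every $L^s(D)$ with $1\le s<\frac32$, such that*
$$S(\alpha_nA_0)\to S(A),\qquad S(\alpha_n'A_0)\to S_0(A)\qquad\text{in }H^1(D)^3 .$$
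*Every number in $[j(A),j_0(A)]$ is the limit of the total potential power along some sequence of this kind.*

*In particular, for $1\le s<\frac32$, neither $S$ nor $j$ has a continuous extension from bounded coefficients to $\mathcal A^s$.*

*Proof. Step 1: Nonuniqueness.* Choose $u^*\ne0$ in the orthogonal complement of $H_A$ in $W_A$. Then $Au^*\in L^1$, and $a_A(u^*,\varphi)=0$ for all solenoidal test fields $\varphi$. De Rham's theorem supplies a pressure.

*Step 2: The boundary data.* Suppose that $a_A(u^*,g)=0$ for every solenoidal $g\in C_c^\infty(\mathbb R^3)^3$. Extend $u^*$ by zero and set $\varpi:=\operatorname{curl}u^*$. Testing with curls shows that

$$\mu\Delta\varpi=\operatorname{curl}(Au^*),\qquad\Delta u^*=-\operatorname{curl}\varpi\qquad\text{in }\mathbb R^3\setminus\{0\}.$$

By elliptic regularity, $U:=(u^*,\varpi)$ is smooth there, and locally $|\Delta U|\le C(|U|+|\nabla U|)$. By Aronszajn's theorem [2], a solution of this inequality on a connected open set vanishes identically if it vanishes on an open subset. Since $U=0$ outside $\overline D$, we get $u^*=0$, a contradiction.

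Hence we can choose $g$ with $a_A(g,u^*)\ne0$. For $f=0$,

$$a_A(S_0(A),u^*)=a_A(g,u^*)\ne0=a_A(S(A),u^*).$$

The two minimizers therefore differ. Since the minimizer on $g+W_A$ is unique, $j(A)<j_0(A)$.

*Step 3: The two approximations.* Take $\alpha_n:=\min(\alpha,n)$. Lemma 2.1 gives $S(\alpha_nA_0)\to S(A)$ and $j(\alpha_nA_0)\to j(A)$.

For $\varepsilon>0$, let

$$\alpha^\varepsilon:=(1+\varepsilon L^\beta)\alpha,\qquad u^\varepsilon:=S(\alpha^\varepsilon A_0).$$

As $\varepsilon\to0$, we have $\alpha^\varepsilon\to\alpha$ in every $L^s$ with $s<\frac32$. Since $\alpha^\varepsilon A_0\ge\frac\varepsilon2\alpha I$, Lemma 5.2 gives $u^\varepsilon\in g+H_A$. Therefore

$$j_0(A)+\tfrac12\|u^\varepsilon-S_0(A)\|_A^2=J(A,u^\varepsilon)\le j(\alpha^\varepsilon A_0).$$

Comparison with bounded fields gives $\limsup_{\varepsilon\to0}j(\alpha^\varepsilon A_0)\le j_0(A)$. Thus $u^\varepsilon\to S_0(A)$ and $j(\alpha^\varepsilon A_0)\to j_0(A)$.

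Now let $\alpha_n':=\min(\alpha^{1/n},m_n)$, where $\alpha^{1/n}$ denotes $\alpha^\varepsilon$ with $\varepsilon=1/n$. If $m_n\to\infty$ fast enough, Lemma 2.1 shows that the states and values for $\alpha_n'A_0$ have the same limits $S_0(A)$ and $j_0(A)$. Dominated convergence gives $\alpha_n'\to\alpha$ in the stated spaces.

*Step 4: Intermediate values.* By Theorem 2.2, $j$ is continuous on the segment from $\alpha_nA_0$ to $\alpha_n'A_0$. For large $n$, it therefore attains on this segment any prescribed value in $(j(A),j_0(A))$. ∎

*Remark* 5.4. The discontinuity occurs within the Nemytskii framework of [12] once the fixed factor $A_0$ is included. Take $\tilde\alpha(\rho)=\max(0,-\rho)^t$ and $X=L^q(D)$ with $1<t<q<\frac32$. The associated operator maps $X$ continuously into $L^{q/t}(D)$.

The designs $\rho^\varepsilon:=-(\alpha^\varepsilon)^{1/t}$ converge to $-\alpha^{1/t}$ in $W^{1,1}(D)$, because their gradients are dominated by the integrable function $C|x|^{-1-2/t}L^{2\beta/t}$. By Step 3, the reduced objective is discontinuous even with respect to the $BV$-norm.

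*Remark* 5.5. For the data of Theorem 5.3, consider a Galerkin method on $g+V_h$, where $V_h\subset V$ consists of exactly solenoidal finite element functions and integration is exact. Such functions are bounded, so the method returns a value of at least $j_0(A)$ on every mesh. Capping the coefficient and then removing the cap gives the strictly smaller value $j(A)$. We make no claim about elements that impose incompressibility only weakly.

## 6. Conclusion and Outlook

For positive semidefinite matrix coefficients, $s\ge1$ and the data considered here, the solution operator of (1.1) is continuous on $L^s$ for all data exactly when $s\ge d/2$. The continuity result of [12] can thus be extended to the endpoint in the plane. In three dimensions, no argument that also covers anisotropic materials can lower its exponent. At an isolated singularity, the transition occurs at the weight $|x|^{-2}\log^4(1/|x|)$, and the critical weight itself is admissible.

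Two questions are not decided by our arguments. One is whether the Taylor–Hood discretization used in [12] selects $S(A)$, $S_0(A)$ or another solution. The other is whether iterated logarithms beyond the fourth power already produce a gap.
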